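# ON THE POWER OF RANDOMIZATION IN MINIMAX AND SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We count the simulations needed to find an $\varepsilon$-stationary point of a minimax or inequality constrained problem defined by $m$ nonconvex functions, whose gradients are Lipschitz continuous and at bounded distance from one another. A simulation returns one product with the Jacobian or with its transpose. Other arithmetic is exact and is not counted.

We construct a randomized algorithm which uses $\tilde O(\varepsilon^{-22/9})$ simulations, in any dimension and with polylogarithmic dependence on $m$. When the simulated system is linear, it uses $\tilde O(\varepsilon^{-2})$ simulations, even if the cost and the specifications are nonconvex. Up to logarithms, this is the optimal count for smooth unconstrained minimization. For minimax problems of high dimension, deterministic algorithms need order $\varepsilon^{-8/3}$ simulations in both cases. The upper bounds extend to semi-infinite problems which are Lipschitz continuous in a finite dimensional index.

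## 0. INTRODUCTION

### 0.1. The Cost of a Search Direction

Polak [Pol.1] showed that many engineering design tasks lead to problems of the form

$$\min_x\ \max_{y\in Y}\varphi(x,y)\qquad\text{or}\qquad \min\{f(x)\mid \varphi(x,y)\le0\ \ \forall y\in Y\}, \tag{0.1}$$

and he derived algorithms for them by extending the method of steepest descent. The extension has a price: a search direction is now obtained from the convex hull of a large family of gradients. Section 6 of [Pol.1] is devoted to lowering that price. We ask how low it can be made.

In the optimal control example of [Pol.1], one forward integration gives the directional derivatives of all the constraints, and one backward integration gives any one linear combination of their gradients. We call these operations *sweeps*. For a smooth cost, steepest descent takes order $\varepsilon^{-2}$ iterations, with a bounded number of sweeps in each. Its extensions to (0.1) can be made to take the same number of iterations. The issue is therefore the average number of sweeps per search direction.

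### 0.2. Summary of Results

The table gives the number of sweeps needed for minimax problems, under Assumption 1.1. It concerns bounds which do not depend on the dimension, and it omits logarithmic factors. A problem has a *linear core* if its functions are known expressions in the design vector, the response of a linear system, and one further smooth function (Definition 1.3).

| Problems | Sweeps counted | Deterministic (sharp) | Randomized |
|---|---|---|---|
| general | all | $\varepsilon^{-8/3}$ | at most $\varepsilon^{-22/9}$ |
| general | adjoint only | $\varepsilon^{-8/3}$ | at most $\varepsilon^{-2}$ |
| linear core | all | $\varepsilon^{-8/3}$ | $\varepsilon^{-2}$ (sharp) |

In the second row, the number of forward sweeps must still be bounded independently of the dimension. Our algorithm uses $\tilde O(\varepsilon^{-4})$ of them.

The last column is our main result (Theorem 4.1). Its upper bounds also hold for constrained problems. We do not claim that the exponent $22/9$ is optimal.

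The construction rests on two facts. First, a batch of forward sweeps in random directions gives a preconditioner which is valid for every possible active set. Second, the batch remains usable after the Jacobian has changed by much more than the accuracy of the preconditioner. With about $T$ sweeps per iteration, we use a batch of size $(T\varepsilon)^{-2}$ and renew it every $T^{3/2}$ iterations. The two costs balance at $T=\varepsilon^{-4/9}$. With a linear core, the batch never has to be renewed.

### 0.3. Contents and Bibliographical Notes

Section 1 fixes the problems and the cost model, and Section 2 collects three tools. Section 3 presents a conceptual algorithm, which Section 4 implements. Section 5 proves the deterministic lower bound needed for the comparison.

The standard bound for these problems is of order $\varepsilon^{-3}$, up to logarithms [Dru.1, The.1]. For general nonconvex-concave minimax problems, with constants measured in the Euclidean norm, it is optimal among deterministic methods [Pan.1].

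The closest work concerns matrix games. Karmarkar, O'Carroll and Sidford [Kar.1] solve a game between a ball and a simplex with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products, and Kornowski and Shamir [Kor.1] prove a matching deterministic lower bound. Solving such a game at each iteration leads to the exponent $8/3$. We take from [Kar.1] the principle that a product which does not advance the computation must improve a model of the matrix.

Random preconditioning of least squares problems is found in [Rok.1, Pil.1], and the reuse of outdated derivative matrices in [Doi.1]. The device of adding noise to accurate solutions, so that random data can be reused, is from [Jin.1]; it is also used in [Kar.2]. Our outer iteration is a phase I - phase II method of the kind found in [Pol.1, Pol.2].

Section 5 combines the nonconvex chain of [Car.1] with the adversarial matrices of [Kor.1]. Chains lengthened by inner chains also appear in [Pan.1] and its references.

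## 1. DESIGN PROBLEMS AND THEIR COST

### 1.1. The Optimality Function

Let $f^1,\dots,f^m:\mathbb R^n\to\mathbb R$, with $m\ge2$. We consider

$$\mathrm{P1}:\ \min_x\psi(x),\quad\psi\triangleq\max_jf^j;\qquad\qquad \mathrm{P2}:\ \min\{f^1(x)\mid f^j(x)\le0,\ j\ge2\}.$$

For P2, let $\psi_+\triangleq\max\{0,f^2,\dots,f^m\}$. Unmarked norms are Euclidean, and $C$ denotes an absolute constant which may change from line to line.

**Assumption 1.1.**

(i) Each $\nabla f^j$ is Lipschitz continuous with constant 1.

(ii) $\|\nabla f^j(x)-\nabla f^l(x)\|\le1$ for all $x,j,l$.

(iii) A point $x_0$ and a number $\Delta\ge1$ are given. For P1, $\psi(x_0)-\inf\psi\le\Delta$. For P2, the sum of $\psi_+(x_0)$ and the oscillation of $f^1$ on the feasible set is at most $\Delta$. ■

Other constants in (i) and (ii) are reduced to 1 by rescaling $x$ and the function values.

Let $A(x)$ be the matrix with rows $\nabla f^j(x)$, and let $\Sigma$ be the unit simplex in $\mathbb R^m$. We define a vector of gaps $b(x)\ge0$. For P1, $b_j=\psi-f^j$. For P2, $b_1=\psi_+$ and $b_j=\psi_+-f^j$ for $j\ge2$.

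**Definition 1.1.** Let

$$\Theta(x)\triangleq\min_{\mu\in\Sigma}\{\langle\mu,b(x)\rangle+\tfrac12\|A(x)^T\mu\|^2\}. \tag{1.1}$$

For $\varepsilon\in(0,1]$, we call $x$ *$\varepsilon$-stationary* if $\Theta(x)\le\varepsilon^2$. ■

This optimality function is of the type (0.2.4c) in [Pol.1], with exponent $k=1$. For P1 it vanishes exactly when $0\in\partial\psi(x)$. For P2 it vanishes exactly at F. John points and at infeasible stationary points of $\psi_+$.

**Remark 1.1.** For P1, Definition 1.1 implies the Moreau envelope criterion used in [Pan.1]. Let $h$ minimize the 1-strongly convex function $\psi(x+h)+\|h\|^2$, and let $\mu$ solve (1.1). Then

$$-\tfrac32\|h\|^2\ge\psi(x+h)-\psi(x)\ge-\langle\mu,b\rangle+\langle A^T\mu,h\rangle-\tfrac12\|h\|^2\ge-\Theta(x)-\|h\|^2 .$$

Hence the gradient of the envelope has norm $2\|h\|\le\sqrt{8\Theta(x)}$. ■

### 1.2. Simulation of Dynamical Systems

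**Definition 1.2.** A *forward sweep* at $(x,h)$ returns all the values $f^j(x)$ and the vector $A(x)h$. An *adjoint sweep* at $(x,\mu)$, with $\mu\in\mathbb R^m$, returns $A(x)^T\mu$. ■

Algorithms have no other access to the problem. Convex programs whose data are already known are solved exactly and without charge.

**Definition 1.3.** A problem has a *linear core* if

$$f^j(x)=g^j(x,c(x),Bx),$$

where the continuously differentiable functions $g^j$ are known, while the continuously differentiable function $c:\mathbb R^n\to\mathbb R$ and the matrix $B$ are unknown. In this case a forward sweep returns $c(x)$, $\langle\nabla c(x),h\rangle$, $Bx$ and $Bh$. An adjoint sweep returns $\nabla c(x)$ and $B^T\eta$, for one chosen vector $\eta$. ■

By the chain rule, two such sweeps reproduce any sweep of Definition 1.2.

**Example 1.1.** As in Example 5.3 of [Pol.1], consider a system $\dot z=F(z,u)$ with state constraints $g(z(t_j))\le0$. Let $x$ list the coefficients of $u$ in an orthonormal basis. A forward sweep integrates the state and variational equations. An adjoint sweep integrates the adjoint equation once, with jumps $\mu_j\nabla g(z(t_j))$.

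If the dynamics are linear, the sampled state is the free response plus $Bx$. The free response can be computed once and absorbed into the $g^j$. The problem then has a linear core, even when the cost $c$ is nonconvex and $g$ describes an obstacle. ■

### 1.3. Infinite Index Sets

Suppose that $Y\subset\mathbb R^p$ in (0.1) is compact, that $\varphi(x,\cdot)$ is Lipschitz continuous with a constant $K$ independent of $x$, and that the analogue of Assumption 1.1 holds. In the constrained case, take the oscillation in (iii) over the points which violate the constraints by at most 1.

Replace $Y$ by an $(\varepsilon^2/K)$-net, which can be chosen with at most $(1+2K\operatorname{diam}Y/\varepsilon^2)^p$ points. The maximum drops by at most $\varepsilon^2$. Hence the finite problem satisfies Assumption 1.1 with $\Delta+1$, and its $\varepsilon$-stationary points are $\sqrt2\,\varepsilon$-stationary for (0.1). Our upper bounds depend on $m$ only through $\log m$, so it suffices to treat P1 and P2.

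## 2. PRELIMINARY RESULTS

### 2.1. Entropy

For $\mu,\pi\in\Sigma$, let

$$\operatorname{Ent}(\mu)\triangleq\log m+\sum_j\mu_j\log\mu_j\in[0,\log m],\qquad H(\mu,\pi)^2\triangleq\sum_j(\sqrt{\mu_j}-\sqrt{\pi_j})^2 .$$

The Hellinger distance $H$ is a metric. The relative entropy $\mathrm{KL}(\mu\|\pi)$ is at least $H(\mu,\pi)^2$ and, by Pinsker's inequality, at least $\frac12\|\mu-\pi\|_1^2$.

**Proposition 2.1.**

(a) Let $F=\operatorname{Ent}+q$, where $q$ is a convex quadratic function with homogeneous quadratic part $q_2$. If $z$ minimizes $F$ on $\Sigma$, then

$$F(\mu)-F(z)=\mathrm{KL}(\mu\|z)+q_2(\mu-z)\qquad\forall\mu\in\Sigma .$$

(b) If $\mu,\pi\in\Sigma$ and $\|v\|_\infty\le1$, then

$$|\langle\mu-\pi,v\rangle|\le\sum_j\pi_jv_j^2+2H(\mu,\pi)^2 .$$

**Proof.** (a) The point $z$ lies in the relative interior of $\Sigma$, so $\langle\nabla F(z),\mu-z\rangle=0$. Now expand $F$ about $z$.

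(b) With $d_j=\sqrt{\mu_j}-\sqrt{\pi_j}$, we have $\mu_j-\pi_j=2\sqrt{\pi_j}\,d_j+d_j^2$. Now use $2|\sqrt{\pi_j}\,d_jv_j|\le\pi_jv_j^2+d_j^2$. ■

### 2.2. Random Projections

**Proposition 2.2.** Let $M$ be a fixed $n\times m$ matrix whose columns have norm at most 1. Let $S$ be an $r\times n$ matrix with independent $N(0,1/r)$ entries. If $\tau>0$, $\alpha\in(0,1)$ and $r\ge C\tau^{-2}\log(2m/\alpha)$, then with probability at least $1-\alpha$,

$$\big|\,\|SMv\|-\|Mv\|\,\big|\le\tau\|v\|_1\qquad\forall v\in\mathbb R^m. \tag{2.1}$$

**Proof.** We use the matrix deviation inequality [Lia.1]. For a bounded set $X\subset\mathbb R^n$, it states that with probability at least $1-e^{-u^2}$,

$$\sup_{x\in X}\big|\|Sx\|-\|x\|\big|\le\frac C{\sqrt r}\Big(\mathbb E\sup_{x\in X}\langle g,x\rangle+u\sup_{x\in X}\|x\|\Big),$$

where $g$ is a standard Gaussian vector. For $X=\{Mv\mid\|v\|_1\le1\}$, the expectation is at most $\sqrt{2\log2m}$ and the radius is at most 1. ■

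### 2.3. Descent within a Subspace

Let $A$ have rows $A_j$, and let $b\ge0$. For a subspace $V\subset\mathbb R^n$ with orthogonal projection $P$, define

$$\Theta_V\triangleq\min_{\mu\in\Sigma}\{\langle\mu,b\rangle+\tfrac12\|PA^T\mu\|^2\}. \tag{2.2}$$

This quantity does not decrease as $V$ grows.

**Proposition 2.3.** If $\Theta_V\ge\delta>0$, then from $b$, $P$ and $AP$ one can compute $h\in V$ such that

$$\|h\|\le\sqrt{2\delta},\qquad\langle A_j,h\rangle+\tfrac12\|h\|^2\le b_j-\delta\quad\forall j. \tag{2.3}$$

**Proof.** Let $\ell(h)=\max_j(\langle A_j,h\rangle-b_j)$, let $\mu$ solve (2.2), and put $\hat h=-PA^T\mu$. By the minimax theorem, $\ell(\hat h)+\frac12\|\hat h\|^2=-\Theta_V$. If $\|\hat h\|\le\sqrt{2\delta}$, take $h=\hat h$.

Otherwise take $h=\sqrt{2\delta}\,\hat h/\|\hat h\|$. Since $\Theta_V\ge\frac12\|\hat h\|^2$, we have $\ell(\hat h)\le-\|\hat h\|^2$. Since $\ell$ is convex and $\ell(0)\le0$, it follows that $\ell(h)\le-2\delta$. ■

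## 3. SEARCH DIRECTIONS FROM AN OUTDATED JACOBIAN

By Proposition 2.3, it is enough to find a small subspace in which $\Theta_V$ is not small. We build it with the help of the Jacobian $\bar A$ at an earlier iterate. In this section $\bar A$ is treated as known, so the algorithms are conceptual.

Given an integer $T\ge1$, set

$$\delta=10^{-4}\varepsilon^2,\quad\lambda=1+\log m,\quad\kappa=\frac{4\lambda}T,\quad\rho=\sqrt{T\delta},\quad\tau=\frac\rho{\sqrt\kappa},\quad s=\frac\rho\kappa,\quad\nu=\frac\delta6. \tag{3.1}$$

Up to constants and logarithms, $\tau$ is $T\varepsilon$ and $s$ is $T^{3/2}\varepsilon$. The number $\tau$ will be the accuracy of the random projection, and $s$ the permitted error in the Jacobian.

**Algorithm 3.1** (Subspace construction).

*Data:* A vector $b\ge0$ and $m\times n$ matrices $A,\bar A$. In each matrix, every row is within distance 1 of the first row. The rows $E_j$ of $E=A-\bar A$ have norm at most $s$.

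*Step 0:* Set $t=0$ and $V_0=\operatorname{span}\{A_1,\bar A_1\}$.

*Step 1:* Let $P_t$ be the orthogonal projection on $V_t$, and let $Q_t=I-P_t$. Compute the minimizer $\pi_t$ on $\Sigma$ of

$$J_t(\mu)\triangleq\frac\lambda\delta\Big(\langle\mu,b\rangle+\tfrac12\|P_tA^T\mu\|^2\Big)+\operatorname{Ent}(\mu)+\frac1{s^2}\sum_j\mu_j\|P_tE_j\|^2. \tag{3.2}$$

*Step 2:* Compute the minimizer $z_t$ on $\Sigma$ of

$$F_t(\mu)\triangleq J_t(\mu)+\tau^{-2}\|w_t(\mu)\|^2,\qquad w_t(\mu)\triangleq Q_t\big(A^T\pi_t+\bar A^T(\mu-\pi_t)\big). \tag{3.3}$$

*Step 3:* Set $\zeta_t=z_t+\xi_t$, where $\xi_t$ is drawn independently and uniformly from $[0,\nu/m]^m$.

*Step 4:* Set $V_{t+1}=V_t+\operatorname{span}\{A^T\pi_t,\ \bar A^T\pi_t,\ A^T\zeta_t,\ \bar A^T\zeta_t\}$ and replace $t$ by $t+1$. If $t=T$, return $V_T$. Otherwise go to Step 1. ■

The last term of (3.2) records how much of the error $E$ has been exposed. It never exceeds 1, but it makes the discovery of error count as progress. The noise in Step 3 is needed only in Section 4.

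**Theorem 3.1.** For every realization of the $\xi_t$, if $\Theta_{V_T}<\delta$, then $\Theta_{\mathbb R^n}\le\varepsilon^2$.

**Proof.** By the choice of $V_0$, the columns of $Q_tA^T$ and $Q_t\bar A^T$ have norm at most 1.

Let $u_t=\min_\Sigma J_t$ for $0\le t\le T$, with $J_T$ and $\pi_T$ also defined by (3.2). The $u_t$ are nonnegative and nondecreasing, and

$$u_T\le\frac\lambda\delta\Theta_{V_T}+\log m+1<2\lambda .$$

Hence the set $\mathcal G=\{t<T\mid u_{t+1}-u_t\le\kappa\}$ has at least $T/2$ elements.

Fix $t\in\mathcal G$. Write $\pi=\pi_t$, $\pi'=\pi_{t+1}$, $z=z_t$, $w=w_t$ and $\Pi=\Pi_t\triangleq P_{t+1}-P_t$. We shall show that $\Pi A^Tz$ is small.

(a) *The newly exposed error is small.* Let $\ell_j=\|\Pi E_j\|^2/s^2$. Then $J_{t+1}(\pi')\ge J_t(\pi')+\langle\pi',\ell\rangle$. Since $t\in\mathcal G$, Proposition 2.1(a) gives

$$J_t(\pi')\le u_t+\kappa,\qquad H(\pi',\pi)^2+\langle\pi',\ell\rangle\le\kappa. \tag{3.4}$$

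Apply Proposition 2.1(b) to $Eh/s$, for every unit vector $h$ in the range of $\Pi$. We obtain

$$\|\Pi E^T(\mu-\pi')\|\le s\big(\langle\pi',\ell\rangle+2H(\mu,\pi')^2\big)\qquad\forall\mu\in\Sigma. \tag{3.5}$$

In particular, $\|\Pi E^T(\pi-\pi')\|\le2s\kappa=2\rho$.

By the definition of $w$,

$$\Pi w(\mu)=\Pi A^T\mu-\Pi E^T(\mu-\pi). \tag{3.6}$$

Since $u_{t+1}<2\lambda$, we have $\|\Pi A^T\pi'\|\le2\sqrt\delta\le2\rho$. Therefore $\|\Pi w(\pi')\|\le4\rho$.

(b) *The predicted residual is small.* The optimality condition for $z$ gives

$$J_t(\pi')-J_t(z)+2\tau^{-2}\langle w(z),w(\pi')-w(z)\rangle\ge0 .$$

By (3.4), and since $\tau^2\kappa=\rho^2$,

$$\|w(z)\|^2+\tfrac12\tau^2(J_t(z)-u_t)\le\tfrac12\rho^2+\langle w(z),w(\pi')\rangle. \tag{3.7}$$

Step 4 places $w(\zeta_t)$ in the range of $\Pi$. Hence $\|(I-\Pi)w(z)\|\le\|\xi_t\|_1\le\nu$. Since $\|w(\pi')\|\le3$, part (a) yields

$$\langle w(z),w(\pi')\rangle\le4\rho\|w(z)\|+3\nu\le4\rho\|w(z)\|+\tfrac12\rho^2 .$$

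Substituting in (3.7), we find

$$(\|w(z)\|-2\rho)^2+\tfrac12\tau^2(J_t(z)-u_t)\le5\rho^2 .$$

Both terms on the left are nonnegative. Consequently

$$\|w(z)\|\le5\rho,\qquad H(z,\pi)^2\le J_t(z)-u_t\le10\kappa. \tag{3.8}$$

(c) *The true residual is small.* By (3.4) and (3.8), $H(z,\pi')^2\le22\kappa$. Thus (3.5) gives $\|\Pi E^T(z-\pi')\|\le45\rho$, and so $\|\Pi E^T(z-\pi)\|\le47\rho$. By (3.6),

$$\|\Pi_tA^Tz_t\|\le52\rho\qquad\forall t\in\mathcal G. \tag{3.9}$$

(d) *Averaging.* Decompose

$$A^Tz_t=P_tA^Tz_t+\Pi_tA^Tz_t+Q_{t+1}A^Tz_t .$$

The last term has norm at most $\nu$, because $Q_{t+1}A^T\zeta_t=0$. The middle terms are mutually orthogonal. By (3.9), their average over $\mathcal G$ has norm at most $52\rho\sqrt{2/T}\le74\sqrt\delta$. Finally, (3.8) gives $J_t(z_t)\le2\lambda+10\kappa\le42\lambda$, so that

$$\langle z_t,b\rangle+\tfrac12\|P_tA^Tz_t\|^2\le42\delta .$$

Let $\bar z$ and $\bar p$ be the averages of $z_t$ and $P_tA^Tz_t$ over $\mathcal G$. Then

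$$\langle\bar z,b\rangle+\tfrac12\|A^T\bar z\|^2\le\langle\bar z,b\rangle+\|\bar p\|^2+75^2\delta\le(84+5625)\delta<\varepsilon^2 .$$

This completes the proof. ■

**Algorithm 3.2** (Conceptual algorithm for P1 and P2).

*Data:* $x_0$, $\varepsilon$, $T$.

*Step 0:* Set $i=0$, and set the *anchor* $\bar x=x_0$.

*Step 1:* If $\|x_i-\bar x\|>s$, set $\bar x=x_i$.

*Step 2:* Apply Algorithm 3.1 to $b(x_i)$, $A(x_i)$ and $\bar A=A(\bar x)$, obtaining a subspace $V$.

*Step 3:* If $\Theta_V<\delta$, return $x_i$. Otherwise compute $h$ as in Proposition 2.3, set $x_{i+1}=x_i+h$, replace $i$ by $i+1$ and go to Step 1. ■

**Theorem 3.2.** Under Assumption 1.1, Algorithm 3.2 returns an $\varepsilon$-stationary point. It performs at most $I_*\triangleq\Delta/\delta+2$ iterations and uses at most $1+6\lambda I_*T^{-3/2}$ anchors. These two counts remain valid whatever subspaces are supplied by Step 2.

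**Proof.** Assumption 1.1 and Step 1 ensure that the data of Algorithm 3.1 are admissible. Stationarity therefore follows from Theorem 3.1.

By (2.3), $f^j(x_{i+1})\le f^j(x_i)+b_j(x_i)-\delta$ for all $j$. For P1, each step thus lowers $\psi$ by at least $\delta$. For P2, each step lowers $\psi_+$ by at least $\delta$ or makes it zero. Once it is zero it stays zero, and each step lowers $f^1$ by at least $\delta$. This gives the bound $I_*$.

Steps have length at most $\sqrt{2\delta}$. Hence successive anchors are more than $s/\sqrt{2\delta}\ge T^{3/2}/(6\lambda)$ steps apart. ■

## 4. IMPLEMENTATION OF THE CONCEPTUAL ALGORITHM

Whenever a vector is added to an orthonormal basis of $V_t$, we perform forward sweeps in that direction at $x_i$ and at $\bar x$. Then $AP_t$ and $\bar AP_t$ are known, and so are $J_t$ and $\Theta_{V_t}$. Apart from Step 2, a pass through Algorithm 3.1 therefore takes a bounded number of sweeps.

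Step 2 involves the unknown matrix $M\triangleq Q_t\bar A^T$. We draw one matrix $S$ as in Proposition 2.2 and keep it for the whole run. At each new anchor, we obtain $S\bar A^T$ from $r$ forward sweeps along the rows of $S$. The matrix

$$SM=S\bar A^T-S(\bar AP_t)^T$$

is then available without further sweeps.

**Algorithm 4.1** (Replaces Step 2 of Algorithm 3.1).

*Data:* An integer $L$ and the norm $\|v\|_S\triangleq\|SMv\|+\tau\|v\|_1$.

*Step 0:* Set $l=0$ and $\mu^0=\pi_t$.

*Step 1:* Compute $w_t(\mu^l)$ by an adjoint sweep at $\bar x$. Compute $a^l=\bar Aw_t(\mu^l)=M^Tw_t(\mu^l)$ by a forward sweep at $\bar x$.

*Step 2:* Let $\mu^{l+1}$ minimize on $\Sigma$ the function

$$J_t(\mu)+\tau^{-2}\big(\|w_t(\mu^l)\|^2+2\langle a^l,\mu-\mu^l\rangle+\|\mu-\mu^l\|_S^2\big). \tag{4.1}$$

*Step 3:* Replace $l$ by $l+1$. If $l=L$, return $\mu^L$ in place of $z_t$. Otherwise go to Step 1. ■

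**Lemma 4.1.** If (2.1) holds for $M$, then $\|\mu^L-z_t\|_1\le\sqrt2\,\tau^{-1}e^{-L/72}$.

**Proof.** Let $\gamma_l=F_t(\mu^l)-F_t(z_t)$ and $v=z_t-\mu^l$. By Proposition 2.1(a),

$$\gamma_l\ge\tau^{-2}\|Mv\|^2+\tfrac12\|v\|_1^2. \tag{4.2}$$

By (2.1) and the Cauchy-Schwarz inequality,

$$\|v\|_S^2\le(\|Mv\|+2\tau\|v\|_1)^2\le9\tau^2\gamma_l .$$

Also by (2.1), $\|\cdot\|_S\ge\|M\cdot\|$. Hence (4.1) lies between $F_t(\mu)$ and $F_t(\mu)+\tau^{-2}\|\mu-\mu^l\|_S^2$. Evaluating it at $\mu^l+v/18$ gives

$$\gamma_{l+1}\le\Big(1-\frac1{18}+\frac9{18^2}\Big)\gamma_l=\frac{35}{36}\gamma_l .$$

Since $\pi_t$ minimizes $J_t$, we have $\gamma_0\le\tau^{-2}\|w_t(\pi_t)\|^2\le\tau^{-2}$. The result now follows from (4.2) with $l=L$. ■

One difficulty remains. Proposition 2.2 concerns a fixed matrix, whereas the iterates and subspaces now depend on $S$. The noise in Algorithm 3.1 lets us compare the actual run with one that does not depend on $S$.

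**Theorem 4.1.** Suppose that P1 or P2 satisfies Assumption 1.1. Let $\varepsilon\in(0,1]$, $\alpha\in(0,\frac12]$ and $\Lambda=\log(m\Delta/(\alpha\varepsilon))$. In each of the following cases, a randomized algorithm returns an $\varepsilon$-stationary point with probability at least $1-\alpha$, and always respects the stated counts.

(a) For any integer $T\in[1,2/\varepsilon]$, it uses at most

$$C\Lambda\,\frac{\Delta T}{\varepsilon^2}\ \text{ adjoint sweeps}\qquad\text{and}\qquad C\Lambda^3\frac\Delta{\varepsilon^2}\Big(T+\frac1{\varepsilon^2T^{7/2}}\Big)\ \text{ forward sweeps}. \tag{4.3}$$

(b) With $T=\lceil\varepsilon^{-4/9}\rceil$, it uses at most $C\Lambda^3\Delta\,\varepsilon^{-22/9}$ sweeps in all.

(c) If the problem has a linear core, it uses at most $C\Lambda^2\Delta\,\varepsilon^{-2}$ sweeps in all.

**Proof.** (a) We run Algorithm 3.2 with Algorithm 4.1 as a subprocedure. By Theorem 3.2, the subprocedure is called at most $R=I_*T$ times.

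Choose $r=\lceil C\Lambda\tau^{-2}\rceil$, so that (2.1) fails for any fixed $M$ with probability at most $\alpha/(2R)$. Choose $L=\lceil C\Lambda\rceil$, so that the bound in Lemma 4.1 is at most $\alpha\nu/(2Rm)$.

*Correctness.* We compare the implemented run with a run of the conceptual algorithm. In both, the iterates, anchors, subspaces and functions $F_t$ are the same deterministic functions of the vectors $\zeta$ produced so far. Given $S$, we generate the two runs together. As long as they have produced the same vectors $\zeta$, we draw the next pair from a maximal coupling of the two conditional laws. Afterwards they proceed independently.

The conditional law of the conceptual run does not depend on $S$, so that run is independent of $S$. Hence the event $\mathcal E$ that (2.1) fails for one of its matrices $M$ has probability at most $\alpha/2$.

Consider a call before which the runs agree and at which (2.1) holds. The next vectors $\zeta$ are uniform on two cubes of side $\nu/m$, displaced by $\mu^L-z_t$. By Lemma 4.1, their laws are at total variation distance at most

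$$\frac m\nu\,\|\mu^L-z_t\|_1\le\frac\alpha{2R}.$$

Thus the probability that the runs first separate at such a call is at most $\alpha/2$. If they first separate at any other call, then $\mathcal E$ occurs. The runs therefore coincide with probability at least $1-\alpha$, and Theorem 3.2 applies.

*Cost.* Apart from the batches at the anchors, there are at most $CRL$ sweeps. Each batch consists of $r\le C\Lambda^2(T\varepsilon)^{-2}$ forward sweeps, and there are at most $1+6\lambda I_*T^{-3/2}$ batches. Since $\Delta\ge1$, we obtain (4.3).

(b) For this $T$, we have $\varepsilon^{-2}T^{-7/2}\le\varepsilon^{-4/9}$.

(c) Take $T=1$ and move the anchor to $x_i$ at every iteration. The correctness proof is unchanged. Compute $BS^T$ once, by $r\le C\Lambda^2\varepsilon^{-2}$ forward sweeps. With $g=(g^1,\dots,g^m)$, the chain rule gives

$$A(x)S^T=(\partial_1g)\,S^T+(\partial_2g)\,\nabla c(x)^TS^T+(\partial_3g)\,BS^T,$$

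where the partial Jacobians are evaluated at $(x,c(x),Bx)$. Hence each new anchor costs two sweeps in place of $r$. ■

**Remark 4.1.** Part (c) is optimal up to logarithms. The choice $f^1=f^2=c$ in P1 gives $\Theta=\frac12\|\nabla c\|^2$. For functions with a 1-Lipschitz gradient and initial gap $\Delta$, in sufficiently high dimension, every randomized algorithm needs order $\Delta\varepsilon^{-2}$ evaluations of $c$ and $\nabla c$ to reach $\|\nabla c\|\le\varepsilon$ with probability above $1/2$ [Car.1]. ■

**Remark 4.2.** The sweeps of a batch can be performed in parallel. With $T=1$, part (a) therefore solves the general problem in $O(\Lambda\Delta\varepsilon^{-2})$ rounds, each containing at most one adjoint sweep. ■

## 5. LIMITS OF DETERMINISTIC ALGORITHMS

We now show that Theorem 4.1 depends on randomization. Apart from the notation of Section 1, symbols are defined afresh.

### 5.1. A Chain of Stages

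Let $k,N\ge1$ and $D=N(k+2)$. Write $v\in\mathbb R^D$ as $(v_1,\dots,v_N)$, with *stages* $v_i\in\mathbb R^{k+2}$. Let $p_i$ and $q_i$ be the first and last entries of $v_i$, and put $q_0=1$. Let $e=(1,k^{-1/2},\dots,k^{-1/2},1)$, so that $\|e\|=\sqrt3$, and let $R=3\sqrt3$. Define

$$d_i=v_i-q_ie,\qquad\omega_i=\frac{\|d_i\|^2}{1+\|d_i\|^2},\qquad r_i=\sum_{l>i}\|v_l\|^2,\qquad\beta_i=\max\{0,\|v_i\|-R\}.$$

Note that $|p_i-q_i|\le\|d_i\|\le3\|v_i\|$.

Fix smooth, nonnegative, nondecreasing functions $\chi$ and $\phi$ on $\mathbb R$. We require that $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$, and that $\phi'\ge1$ on $[-2,2]$ and $\phi'=0$ outside $[-3,3]$. With $c_0=1/(80\max\chi')$, set

$$\Upsilon(q,p)=\chi(-q)\phi(-p)-\chi(q)\phi(p),\qquad\Phi(v)=\sum_{i=1}^N\Big[\Upsilon(q_{i-1},p_i)+c_0\chi(r_i)\omega_i+\tfrac12\beta_i^2\Big].$$

Both partial derivatives of $\Upsilon$ are nonpositive.

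**Lemma 5.1.** There are absolute constants $L_0,C_1\ge1$ with the following properties.

(a) $\nabla\Phi$ is $L_0$-Lipschitz continuous, and $\Phi(0)-\inf\Phi\le CN$.

(b) If $v$ is supported on its first $t<D$ coordinates, then $\nabla\Phi(v)$ is supported on its first $t+1$ coordinates.

(c) For each $v$ there is an $h$, with $h_i-v_i\in\mathbb Re$ for all $i$, such that $\langle\nabla\Phi(v),h\rangle\ge\|h\|-C_1$.

(d) If $q_N=0$ and $\max_i\|d_i\|\le1$, then $\langle\nabla_{v_i}\Phi(v),e\rangle\le-\frac12$ for some $i$.

**Proof.** Given $v$, let $i_0$ be the least index with $r_{i_0}<1$. For $i<i_0$, we have $\chi(r_i)=1$ and the derivatives of $\chi$ vanish at $r_i$. For $i\ge i_0$, we have $\|\nabla r_i\|\le2$. Since $\sum_{i>i_0}\|v_i\|^2<1$ and $\|\nabla\omega_i\|\le C\min\{1,\|v_i\|\}$,

$$\sum_{i\ge i_0}\omega_i\le10,\qquad\sum_{i\ge i_0}\|\nabla\omega_i\|^2\le C. \tag{5.1}$$

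Hence the vector $a\triangleq c_0\sum_i\omega_i\chi'(r_i)\nabla r_i$ has norm at most $\frac14$. It is supported on the stages after $i_0$.

(a) The function $\Upsilon$ and its derivatives are bounded, and $\frac12\beta_i^2$ has a 1-Lipschitz gradient. The Hessian form of $\sum_i\chi(r_i)\omega_i$, evaluated at a vector $h$, is

$$\sum_i\chi(r_i)\nabla^2\omega_i[h_i,h_i]+\sum_{i\ge i_0}\Big(2\chi'(r_i)\langle\nabla r_i,h\rangle\langle\nabla\omega_i,h_i\rangle+\omega_i\nabla^2(\chi\circ r_i)[h,h]\Big).$$

By (5.1) and the Cauchy-Schwarz inequality, its modulus is at most $C\|h\|^2$. The bound on $\Phi(0)-\inf\Phi$ holds because the terms other than $\Upsilon$ are nonnegative and vanish at 0.

(b) Let coordinate $t+1$ belong to stage $i$. Then $q_l=r_l=0$ for $l\ge i$, so the terms $\Upsilon(q_l,p_{l+1})$ and $\chi(r_l)\omega_l$ with $l\ge i$ vanish near $v$. The remaining terms $\Upsilon$ and factors $\omega_l$ involve only the first $t+1$ coordinates. The gradients of $r_l$ and $\beta_l^2$ are supported within the support of $v$.

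(c) Let $\gamma_i$ be the point of $[-3,3]$ nearest to $\max\{p_i,q_i\}$, and put $h_i=v_i-\gamma_ie$. The derivative of $\sum\Upsilon$ with respect to $p_i$ is nonzero only if $p_i\le3$, and then $p_i\le\gamma_i$. The same holds for $q_i$. Hence $\sum\Upsilon$ has a nonnegative derivative along $h$.

The linear map $v_i\mapsto d_i$ sends $h_i$ to $d_i$, and $\|\gamma_ie\|\le R$. Therefore

$$\langle\nabla\Phi(v),h\rangle\ge\langle a,h\rangle+\sum_{i<i_0}\frac{2c_0\|d_i\|^2}{(1+\|d_i\|^2)^2}+\sum_i\beta_i^2. \tag{5.2}$$

Let $\bar q_i$ be the point of $[-3,3]$ nearest to $q_i$. Then $|\bar q_i-\gamma_i|\le\|d_i\|$ and $\sqrt3\,|q_i-\bar q_i|\le\beta_i+\|d_i\|$. Since $h_i=d_i+(q_i-\gamma_i)e$, we obtain

$$\|h_i\|\le\beta_i+\min\{4\|d_i\|,\,2R\}. \tag{5.3}$$

Each stage $i<i_0$ contributes at least $\|h_i\|^2/C$ to (5.2). This follows from the second bound in (5.3) when $\beta_i\ge1$. When $\beta_i<1$ it follows from the first, since then $\|d_i\|\le3(R+1)$.

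Next, $\beta_{i_0}^2\ge\frac12\|h_{i_0}\|^2-4R^2$. Finally, (5.3) gives $\sum_{i>i_0}\|h_i\|^2\le144$, whence $\langle a,h\rangle\ge-3$. Thus the right side of (5.2) is at least $\|h\|^2/C-C$, which implies (c).

(d) Let $i$ be the least index with $|q_i|<1$. Then $|q_{i-1}|\ge1$, $|p_i|\le2$ and $\|v_i\|<R$. Along $e$ in stage $i$, the derivative of $\sum\Upsilon$ is at most $-1$, while those of $\omega_i$ and $\beta_i^2$ vanish. The vector $a$ contributes at most $\sqrt3/4<\frac12$. ■

### 5.2. The Lower Bound

Divide the first and last entries of $v_i$ by $\sqrt k$, and let $y_i(v)\in\mathbb R^{k+1}$ list the differences of consecutive entries of the result. Adding a multiple of $e$ to $v_i$ does not change $y_i$. The last entry of $d_i$ is zero, so each rescaled entry of $d_i$ is at most $\sqrt{k+1}\,\|y_i\|$ in modulus. Thus

$$\|d_i\|\le2k\|y_i\|,\qquad\|y_i\|\le2\|v_i\|. \tag{5.4}$$

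Let $U$ be an $n\times D$ matrix with orthonormal columns. For each $i$, let $\Gamma^i$ be a $4D\times(k+1)$ matrix with entries in $[-1,1]$ and orthogonal columns of squared norm at least $2D$. With $\sigma=3k(C_1+1)$, we define $m=8ND$ functions by

$$f^{(i,l,\pm)}(x)=\Phi(v)\pm\sigma\,(\Gamma^iy_i(v))_l,\qquad v=U^Tx. \tag{5.5}$$

They form a problem P1 with a linear core, in which $c(x)=\Phi(U^Tx)$. Since $\|\Gamma^iy\|_\infty\ge\|y\|/\sqrt2$, it follows from (5.4) that $\psi=\Phi+W$, with

$$W\ge(C_1+1)\max_i\|d_i\|. \tag{5.6}$$

**Lemma 5.2.** If the last coordinate of $U^Tx$ is zero, then $\Theta(x)>1/50$.

**Proof.** Suppose not. Let $\mu$ solve (1.1), and let $\ell$ be the $\mu$-average of the linear forms in (5.5). Then $\ell(v)=W-\langle\mu,b\rangle\ge W-1$ and $\|\nabla\Phi(v)+\nabla\ell\|\le\frac15$.

The vector $h$ of Lemma 5.1(c) satisfies $\ell(h)=\ell(v)$. Hence

$$\tfrac15\|h\|\ge\|h\|-C_1+W-1 .$$

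By (5.6), $\max_i\|d_i\|\le1$. Since $\ell$ vanishes along $e$ in every stage, Lemma 5.1(d) now gives $\frac12\le\sqrt3/5$, which is false. ■

**Theorem 5.1.** There is an absolute constant $c_1>0$ with the following property. For $\varepsilon\le c_1$ and $\Delta\ge1$, there are integers $D\ge c_1\Delta\varepsilon^{-8/3}$ and $m\le C\Delta^2\varepsilon^{-14/3}$ such that, for every $n>2D$, no deterministic algorithm has all three of the following properties:

(i) it returns an $\varepsilon$-stationary point for every problem P1 on $\mathbb R^n$, with $m$ functions and a linear core, which satisfies Assumption 1.1;

(ii) it uses fewer than $D$ adjoint sweeps;

(iii) it uses at most $n/4$ sweeps in all.

This holds for the sweeps of Definition 1.2 and for those of Definition 1.3.

**Proof.** *Scaling.* Let $\theta=8L_0\varepsilon$, and replace each function $f$ in (5.5) by $(\theta^2/L_0)f(x/\theta)$. Take $x_0=0$. The new gradients are 1-Lipschitz continuous. By (5.4) they differ by at most $C\varepsilon k^{3/2}$, and by Lemma 5.1(a) the initial gap is at most $C\varepsilon^2N$.

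Hence Assumption 1.1 holds with $k=\lfloor\varepsilon^{-2/3}/C\rfloor$ and $N=\lfloor\Delta\varepsilon^{-2}/C\rfloor$, for a suitable $C$. These choices give the stated $D$ and $m$. The scaling multiplies $\Theta$ by at least $64\varepsilon^2$. By Lemma 5.2, no point orthogonal to the last column of $U$ is $\varepsilon$-stationary.

*Choice of the matrices.* We choose $U$ and the $\Gamma^i$ while the algorithm runs. When coordinates $t$ and $t+1$ lie in the same stage $i$, let $\Gamma_t$ denote the column of $\Gamma^i$ which multiplies their difference. On receiving the arguments of the $t$-th adjoint sweep, we make two choices.

First, we choose the column $U_t$ orthogonal to the earlier columns and to all points and directions submitted so far.

Second, if $\Gamma_t$ is defined, we consider the vectors in $[-1,1]^{4D}$ which are orthogonal to the earlier columns of $\Gamma^i$ and to $(\eta_{(i,l,+)}-\eta_{(i,l,-)})_l$, for every weight vector $\eta$ submitted so far. We take $\Gamma_t$ to be a vertex of this polytope. There are at most $2D$ linear conditions, so at least $2D$ entries of $\Gamma_t$ equal $\pm1$.

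When the algorithm stops, or is about to violate (ii) or (iii), we choose the remaining columns by the same rules. Its output, if any, counts as a submitted point. There is room for every $U_t$, because $n/2+D<n$.

*Consistency.* Suppose that $t$ columns have been chosen when a point or direction is submitted. Its image under $U^T$ is then supported on the first $t$ coordinates. The answer to a forward sweep therefore involves only columns already chosen.

At the $t$-th adjoint sweep, $U^Tx$ is supported on the first $t-1$ coordinates. By Lemma 5.1(b), $\nabla c(x)$ involves only $U_1,\dots,U_t$. Every $\Gamma_{t'}$ with $t'\ge t$ is orthogonal to the relevant weight differences, so $B^T\eta$ also involves only chosen columns.

Thus all answers agree with the final problem. An algorithm which satisfies (ii) and (iii) returns a point orthogonal to $U_D$, and so it violates (i). ■

**Remark 5.1.** The exponent $8/3$ is exact, as the bound of [Kar.1] for games suggests. In the notation of Section 3, let every row of $\bar A$ equal $\nabla f^1(x_i)$, and take $\xi_t=0$ and $T=\lceil(4\lambda/\sqrt\delta)^{2/3}\rceil$, so that $s\ge1$. Then $w_t$ is constant and $z_t=\pi_t$. Theorem 3.1 and the iteration count of Theorem 3.2 give a deterministic method with $O(\Delta\varepsilon^{-8/3}\log^{2/3}m)$ sweeps. ■

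## 6. CONCLUSION

Under Assumption 1.1, the search directions of minimax and phase I - phase II methods can be computed with logarithmically many adjoint sweeps each. For problems with a linear core, the total number of sweeps is that of steepest descent, up to logarithms. Deterministic minimax algorithms can achieve neither result with bounds independent of the dimension.

Two questions remain. For general nonlinear systems, we have shown only that the optimal randomized exponent lies between $2$ and $22/9$. Also, we have not counted the arithmetic in the auxiliary convex programs, nor tried to make the constants small. Both would need attention before the algorithm could be used in design.
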